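# HOW MANY PLATES CAN BE KEPT SPINNING? THE APPROXIMABILITY OF A BI-DIRECTIONAL RESTLESS BANDIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the spinning plates problem, $M$ of $J$ assets are active at any time. Active assets improve and passive assets deteriorate, one step at a time. We ask how well the optimal average reward can be approximated. Suppose that $M=1$, that each asset earns unit reward outside its lowest state, and that the rates are given in binary. Approximation within a factor $J$ is trivial, and we show that a factor $J^{1-\varepsilon}$ is NP-hard. We also show that it is EXPTIME-complete to distinguish an optimal reward of at least $J-\delta$ from one of at most $J-1+\delta$. An arbitrarily small change of rewards makes these instances indexable. Suppose instead that the ratio of each asset's improvement rate to its deterioration rate decreases with the state. Then, for every $M$ and all nonnegative increasing rewards, explicit policies earn at least a fraction $\max\{1/4,\,1-9M^{-1/3}\}$ of Whittle's upper bound. Under the same condition, with $M=1$, the index policy can earn an arbitrarily small fraction of the optimum.

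*Keywords:* Approximation algorithm; computational complexity; index policy; Markov decision problem; restless bandit

2020 Mathematics Subject Classification: Primary 90C40; Secondary 68Q17; 90B36

## 1. Introduction

A performer faces a row of spinning plates and can attend to only one at a time. How many can be kept aloft? Glazebrook *et al.* (2006) turned this picture into a model of investment. Each asset moves on a finite ladder of states, climbing while it receives attention and descending otherwise, and higher states earn more. Few restless bandits are simpler. The state is one-dimensional, no state is skipped, and attention never does harm.

Glazebrook *et al.* showed that an asset is indexable, in the sense of Whittle (1988), when a certain function $\phi$ of its rates is decreasing. In their experiments with four strictly indexable assets, the index policy was always within 0.024% of optimal. Glazebrook *et al.* (2011), (2013) extended the index theory. It is natural to hope that so much structure makes the whole family easy to approximate.

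Existing theory does not decide the matter. Papadimitriou and Tsitsiklis (1999) proved that restless bandits are PSPACE-hard, but their reduction does not respect this structure. Guha *et al.* (2010) obtained a 2-approximation for a different family, their monotone bandits, and showed that approximation can be NP-hard without their assumptions. Pinwheel scheduling, a deterministic relative of the performer's task, is PSPACE-complete (Fotakis *et al.* (2026)) but has an approximation scheme (Kleinberg and Mishra (2026)). Asymptotic guarantees take $M$ proportional to $J$. That of Weber and Weiss (1990) concerns identical projects with a global attractor, while Zhang *et al.* (2025) allow all projects to differ but bound their rewards and mixing times. We know of no earlier hardness result for spinning plates.

In Section 3 we show that, when $M=1$, the transition rates alone can enforce *any prescribed set of pairwise conflicts* between assets (Theorem 1). It follows that the optimal reward is NP-hard to approximate within $J^{1-\varepsilon}$, although attending to a single asset for ever achieves a factor $J$ (Theorem 2). In Section 4 we show that, still with $M=1$, it is EXPTIME-complete to decide whether all the plates can be kept spinning nearly always or one must nearly always be down (Theorem 3). That question therefore has no polynomial-time algorithm, without any complexity hypothesis. Both results concern the optimal value, and both use rates whose ratios are exponentially large. Both survive a perturbation which makes every asset indexable.

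In Section 5 we show that the condition on $\phi$ gives what indexability does not. When every $\phi$ is decreasing, Whittle's bound can be attained to within a factor 4 for every $M$, and to within a relative error $9M^{-1/3}$ (Theorem 4). These guarantees do not depend on $J$, the numbers of states, the rewards, or the rates. They are achieved by policies other than the index policy, for which no positive fraction can be guaranteed when $M=1$ (Example 1).

## 2. The spinning plates problem and its relaxation

**Definition 1.** (*Spinning plates.*) There are $J$ assets, of which exactly $M$ are active at any time, $1\le M<J$.

(i) Asset $j$ has states $0,1,\dots,K_j$, where $K_j\ge1$.

(ii) From state $x$ it moves to $x+1$ at rate $\lambda_j(x)$ when active, and to $x-1$ at rate $\mu_j(x)$ when passive. The rates are positive, except that $\lambda_j(K_j)=\mu_j(0)=0$.

(iii) In state $x$ it earns at rate $R_j(x)\ge0$, where $R_j$ is increasing.

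A *unit problem* has $M=1$ and $R_j(x)=1(x\ge1)$ for all $j$.

Monotonicity is meant in the weak sense. An instance lists its rates and rewards state by state, as rationals in binary.

The decision process is finite and communicating, so the optimal average reward $r^{\rm opt}$ does not depend on the initial state. It is attained by a stationary policy. By the optimality equation, it is not increased by allowing randomization, memory, or changes of action between transitions. It can be computed in exponential time by linear programming (see Puterman (1994)).

Following Glazebrook *et al.* (2006), put $\phi_j(0)=1$, $\phi_j(K_j+1)=0$, and
$$\phi_j(x)=\frac{\lambda_j(x-1)}{\lambda_j(x-1)+\mu_j(x)},\qquad 1\le x\le K_j.$$
For $0\le x\le K_j+1$ write
$$q_j(x)=1-\phi_j(x),\qquad f_j(x)=q_j(x)R_j(x-1)+\phi_j(x)R_j(x),$$
omitting terms with coefficient zero. The function $f_j$ is increasing.

Say that an asset is *on link* $x$ if it is active in state $x-1$ or passive in state $x$. In equilibrium the flows between these two states balance, so
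$$\mathrm P(j\text{ is active in state }x-1)=q_j(x)\,\mathrm P(j\text{ is on link }x). \tag{1}$$
Time on link $x$ therefore uses activation at rate $q_j(x)$ and earns at rate $f_j(x)$. Hence $r^{\rm opt}\le\bar r(M)$, where
$$\bar r(m)=\max\Big\{\sum_{j,x}p_j(x)f_j(x):\ \sum_{j,x}p_j(x)q_j(x)\le m\Big\} \tag{2}$$
and the maximum is over probability vectors $p_1,\dots,p_J$. The quantity $\bar r(M)$ is Whittle's bound.

**Remark 1.** Drop the suffix, and let $x(W)$ be the smallest maximizer of $f(x)+W\phi(x)$. It equals $K+1$ for $W<0$ and $0$ for large $W$. The asset is indexable, as defined by Glazebrook *et al.* (2006), if $x(W)$ is decreasing.

If $0<W'<W$ and $x>x'$, then strict preference for $x$ over $x'$ at $W$ implies the same at $W'$, because $f(x)\ge f(x')$. So $x(W)$ is decreasing on $W>0$. If $R(K)>R(K-1)$, then also $x(0)=K+1$. Thus adding any $\epsilon>0$ to each $R_j(K_j)$ makes every asset indexable, and changes $r^{\rm opt}$ by at most $J\epsilon$.

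## 3. Constrained problems: a model for assets in conflict

We first introduce a model which appears to be much richer.

**Definition 2.** (*Constrained problem.*) There are $J\ge2$ assets, of which one is active at any time.

(i) Asset $j$ has *levels* $0,\dots,K_j$ and earns at unit rate at positive levels. When active, it rises from level $y<K_j$ to $y+1$ at rate $\lambda_j(y)>0$.

(ii) Each positive level is either *ordinary* or a *site*. A passive asset falls from an ordinary level $y$ to $y-1$ at rate $\mu_j(y)>0$. At a site, $\mu_j(y)=0$.

(iii) There are $n\ge2$ sites in all. They are the vertices of a graph whose edges join sites of different assets. A configuration of levels is *legal* if no two occupied sites are adjacent.

(iv) At any time the controller may instantly *lower* any assets by any amounts. After time 0, each transition, and each lowering, the configuration in which the system is left must be legal.

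A policy is *tame* if each one-level step of each lowering starts from a site. We write $V_T(\boldsymbol y)$ for the supremum, over all policies, of the expected reward on $[0,T]$ from configuration $\boldsymbol y$, which need not be legal.

**Theorem 1.** *Given a constrained problem and rationals $T\ge1$ and $\eta>0$, all in binary, one can construct in polynomial time a unit problem with $J$ assets such that*

(i) $r^{\rm opt}\le\max_{\boldsymbol y}V_T(\boldsymbol y)/T+\eta$;

(ii) $r^{\rm opt}\ge g-\eta$ *whenever, from every configuration, some tame policy has expected reward at least $gT$ on $[0,T]$.*

The idea is that an asset at a site occasionally wobbles and must be steadied. If two wobble together, one of them slides while the other receives attention. The chance that it slides out of its site is a Laplace transform, evaluated at the steadying rate of the other. Different sites will have different steadying rates, so that this chance can be prescribed pair by pair.

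### 3.1. The construction

Number the sites $1,\dots,n$. Put $\kappa=n+1$, $d=2\kappa n$, $F=3\kappa n^2$, and
$$e(s,t)=\kappa(s^2+t^2)+\kappa\,1(s\text{ and }t\text{ are not adjacent})\le F.$$

**Lemma 1.** *For each site $t$ there are integers $k_{t,1},\dots,k_{t,d_t}\in[-F,n]$, with $1\le d_t\le d$, such that*
$$\sum_u(s-k_{t,u})^+=e(s,t),\qquad 1\le s\le n.$$

*Proof.* For $1\le s<n$, the difference $D(s)=e(s+1,t)-e(s,t)$ lies in $[2\kappa s,2\kappa(s+1)]$. So $D$ is positive, increasing, and at most $d$. Take one copy of $1-e(1,t)$, then $D(1)-1$ copies of $1$, and $D(u)-D(u-1)$ copies of $u$ for $2\le u<n$. The resulting sum has the right value at $s=1$ and the right differences. ∎

Let $\omega\ge2$ be a large integer and $\beta>0$ a small rational, both to be chosen. Set
$$\beta_s=\beta\omega^{\kappa s^2},\quad \sigma_s=\omega^s,\quad \nu_{s,u}=\omega^{k_{s,u}},\quad \zeta=\frac{2^{-d}\omega^{-2F}}{4d},\quad \gamma=\beta^2\omega^{-n-1}.$$

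In the unit problem, level 0 and each ordinary level become single states. Site $s$ becomes a block of $d_s+1$ consecutive states, labelled from the top by *depths* $0,\dots,d_s$. States of positive depth are *unsteady*, and all others are *steady*. The rates are as follows.

| State of asset $j$ | Upward rate | Downward rate |
|---|---|---|
| Level $y$, ordinary or zero | $\gamma\lambda_j(y)$ | $\gamma\mu_j(y)$ |
| Site $s$ at level $y$, depth 0 | $\gamma\lambda_j(y)$ | $\beta_s$ |
| Site $s$, depth 1 | $\sigma_s$ | $\nu_{s,1}$ |
| Site $s$, depth $u\ge2$ | $\zeta$ | $\nu_{s,u}$ |

Here $\lambda_j(K_j)=\mu_j(0)=0$. Transitions whose rates contain $\gamma$ are *slow*, and a move from depth 0 to depth 1 is a *wobble*.

Let $\pi(s,t)$ be the probability that a passive asset at depth 1 of site $t$ slides out of its block before an independent clock of rate $\sigma_s$ rings. Since $1+\omega^{k}$ lies between $\omega^{k^+}$ and $2\omega^{k^+}$, Lemma 1 gives
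$$2^{-d}\omega^{-e(s,t)}\le\pi(s,t)=\prod_u\frac{\nu_{t,u}}{\nu_{t,u}+\sigma_s}\le\omega^{-e(s,t)}. \tag{3}$$

Let $\lambda^*$ be the largest of the $\lambda_j(y)$. We assume that $\beta$ is small enough for $\beta_s\le1$ and $\gamma\lambda^*\le1$. In this section $C$ denotes a quantity, varying between occurrences, which *does not depend on* $\beta$. Its logarithm is bounded by a fixed polynomial in $\log\omega$, $\log T$, and the size of the constrained problem.

**Lemma 2.** *In equilibrium under any stationary policy, two given adjacent sites are both occupied with probability at most $24\cdot2^d\lambda^*/\omega+C\beta$.*

*Proof.* Use $s$ and $t$ both for the sites and for their assets. Let $\Omega$ be the event that both sites are occupied. Let $p(a,b)$ be the probability of $\Omega$ with depths $a$ and $b$, taken to be zero out of range. Levels rise at total rate at most $\gamma\lambda^*$, and they fall as often as they rise. So the probability flow $\Phi$ out of $\Omega$ satisfies
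$$\Phi\le2\gamma\lambda^*. \tag{4}$$

*Step 1: states other than $(0,0)$.* The flow into $(a,b)$ equals the flow out, which is at most $Cp(a,b)$. At least one of the two assets is passive. It moves down at rate at least $\omega^{-F}$ if it is unsteady, and at least $\beta$ if it is steady. Hence, for $a,b\ge1$,
$$p(a,b)\le C\{p(a+1,b)+p(a,b+1)+\Phi\},$$
$$p(a,0)\le C\{p(a+1,0)+\Phi+p(a,1)/\beta\}.$$
Downward inductions, each of length at most $2d$, give $p(a,b)\le C\Phi$ and $p(a,0)\le C\Phi/\beta$. The same bound holds for $p(0,b)$. By (4), these states have total probability at most $C\beta$.

*Step 2: both assets unsteady.* Let $\mathcal D$ be the part of $\Omega$ where $a,b\ge1$, and put $p_0=2^{-d-1}\omega^{-e(s,t)}$. We claim that each visit to $\mathcal D$ ends by leaving $\Omega$ with probability at least $p_0$.

Follow the visit until $\Omega$ is left, scoring 1, or either asset moves up, scoring 0. Until then assign the score $\psi=\min(\psi_s,\psi_t)$. Here
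$$\psi_s(1,b)=\prod_{u\ge b}\frac{\nu_{t,u}}{\nu_{t,u}+\sigma_s},\qquad \psi_s(a,b)=1\quad(a\ge2),$$
and $\psi_t$ is defined symmetrically.

Downward moves never decrease the score. If $s$ is active at depth 1, then $t$ is passive. Writing $\psi'$ for the score after $t$ moves down, the drift is then $\nu_{t,b}(\psi'-\psi)-\sigma_s\psi\ge0$. The same holds with $s$ and $t$ interchanged. In all other cases the drift is at least $-\zeta$.

There are at most $2d$ downward moves, and they occur at rate at least $\omega^{-F}$. So the expected duration is at most $2d\omega^F$. By (3), the expected final score is at least $2p_0-2d\zeta\omega^F\ge p_0$. This proves the claim. Consequently the flow $X$ into $\mathcal D$ satisfies $X\le\Phi/p_0$.

*Step 3: the state $(0,0)$.* Let $b_s$ be the probability of $(0,0)$ with $s$ passive, and $a_s$ that of $(1,0)$ with $s$ active. In the latter case $t$ is passive, so $\beta_ta_s\le X$. Balancing the flows into and out of $\{(a,0):a\ge1\}$ gives $\beta_sb_s\le\sigma_sa_s+X+\Phi$. Hence
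$$\beta_s\beta_tb_s\le3\omega^n\Phi/p_0.$$
Since $s$ and $t$ are adjacent, $p_0\beta_s\beta_t=2^{-d-1}\beta^2$. Now (4) yields $b_s\le12\cdot2^d\lambda^*/\omega$. The same holds for $b_t$, and $p(0,0)\le b_s+b_t$. ∎

*Proof of Theorem 1.* (i) Let $r(\boldsymbol y)$ be the number of positive levels in $\boldsymbol y$, let $\boldsymbol e_j$ be the $j$th unit vector, and put
$$\mathcal L_iH(\boldsymbol y)=\lambda_i(y_i)\{H(\boldsymbol y+\boldsymbol e_i)-H(\boldsymbol y)\}+\sum_{j\ne i}\mu_j(y_j)\{H(\boldsymbol y-\boldsymbol e_j)-H(\boldsymbol y)\}.$$
The function $V_t(\boldsymbol y)$ is increasing and Lipschitz in $t$. It is increasing in $\boldsymbol y$ because lowering is free.

From a legal $\boldsymbol y$ one may activate $i$ until the first transition or a small time $h$, and then continue nearly optimally. Letting $h\to0$ gives $r+\mathcal L_iV_t\le\partial V_t/\partial t$ at $\boldsymbol y$, for almost every $t$. Thus $H=T^{-1}\int_0^TV_t\,dt$ is increasing, takes values in $[0,JT]$, and satisfies
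$$r(\boldsymbol y)+\mathcal L_iH(\boldsymbol y)\le V_T(\boldsymbol y)/T\qquad\text{for all legal }\boldsymbol y\text{ and all }i.$$

Now run an optimal stationary policy for the unit problem in equilibrium, and apply $H$ to the vector of levels. When $i$ is active, the drift of $H$ is at most $\gamma\mathcal L_iH$. Indeed, sliding out of a block cannot increase $H$, and if $i$ is unsteady then only a nonnegative term is missing. The mean drift is zero, so
$$r^{\rm opt}\le \mathrm E(r+\mathcal L_iH)\le\max_{\boldsymbol y}\frac{V_T(\boldsymbol y)}T+J(1+\lambda^*T)\,n^2\Big(\frac{24\cdot2^d\lambda^*}{\omega}+C\beta\Big), \tag{5}$$
where Lemma 2 bounds the probability of an illegal configuration.

(ii) Starting from any state of the unit problem, we imitate a tame policy at speed $\gamma$ until its clock reads $T$. While that clock runs, all assets are steady and we activate the asset which the tame policy prescribes. The clock is stopped for three kinds of task.

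(a) *Settling.* At the start, and after each slow transition, activate the unsteady assets one at a time until all are steady. The tame policy starts from the configuration reached by the first settling.

(b) *Lowering an asset one level from a site.* Leave it passive until it wobbles and slides out of its block. If another asset wobbles meanwhile, activate that asset until it is steady.

(c) *Steadying.* If an asset wobbles while the clock runs, activate it until it is steady. If a second wobbles meanwhile, steady that one next.

A *mishap* is any of the following events:

- a slow transition during a task;
- a wobble during (a);
- a wobble during (b) while another asset is unsteady;
- a third wobble within one task (c);
- an asset sliding out of its block during (c).

We abandon the imitation at the first mishap. Until then the levels, observed on the clock, can be coupled to agree with the constrained process.

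The expected number of tasks (a) and (b) is at most $C$. This is because each one-level lowering uses up an initial level or an earlier rise. Wobbles occur at total rate at most $C\beta$.

A task (a) has mean duration at most $C$. A task (b) has mean duration at most $C/\beta$, and on average contains at most $C$ unsteady spells, each of mean length at most $C$. So a wobble causes a mishap in (a) or (b) with probability at most $C\beta$.

The clock runs for real time $T/\gamma$, so the expected number of tasks (c) is at most $C/\beta$. The expected number containing a second wobble is at most $C$. At any stage such a task has mean remaining duration at most $C$. So a third wobble has probability at most $C\beta$.

The expected total time spent on tasks is therefore at most $C/\beta$. A slow transition during a task has probability at most $C\gamma/\beta\le C\beta$.

Finally, the configuration during (c) is legal. By (3), an asset slides out during some task (c) with probability at most
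$$\frac T\gamma\sum_{s,t\text{ not adjacent}}\beta_s\,\frac{\beta_t}{\sigma_s}\,\pi(s,t)\le\frac{Tn^2\beta^2\omega^{-\kappa-1}}{\gamma}=\frac{Tn^2}\omega.$$

Rewards accrue at rate at most $J$. Allowing for mishaps and for time spent on tasks, the expected reward per unit time on $[0,T/\gamma]$ is at least
$$g-JTn^2/\omega-C\beta. \tag{6}$$
This holds from every initial state, so repetition shows that $r^{\rm opt}$ is at least (6).

Choose $\omega$, and then $\beta$, so that the errors in (5) and (6) are at most $\eta$. Both need only polynomially many bits. ∎

### 3.2. The trivial approximation is essentially the best

In a unit problem $1\le r^{\rm opt}\le J$, since one asset can be kept active for ever.

**Theorem 2.** *For each fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $r^{\rm opt}$ for unit problems within a factor $J^{1-\varepsilon}$.*

*Proof.* Take a graph with $J\ge2$ vertices and independence number $\alpha$. Give each vertex an asset with levels 0 and 1 and with $\lambda_j(0)=1$. Make level 1 a site, with adjacency as in the graph.

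Clearly $V_T\le\alpha T$. One tame policy lowers every asset, raises the members of a largest independent set in turn, and then keeps one of them active. It earns at least $\alpha T-J^2$. Theorem 1, with $T=8J^2$ and $\eta=1/8$, gives a unit problem with $|r^{\rm opt}-\alpha|\le1/4$.

For every $\varepsilon\in(0,1)$, approximating $\alpha$ within $J^{1-\varepsilon}$ is NP-hard (Zuckerman (2007), strengthening Håstad (1999)). The result follows. ∎

**Remark 2.** In these instances the link between depths 0 and 1 has $f_j=1$ and $q_j\le\beta_j$, so $\bar r(1)=J$ for small $\beta$. For the complete graph, $r^{\rm opt}\le5/4$. Whittle's bound can thus be wrong by a factor of order $J$.

## 4. Keeping every plate spinning

**Theorem 3.** *Fix $\delta\in(0,\frac12)$. It is EXPTIME-complete to distinguish unit problems with $r^{\rm opt}\ge J-\delta$ from those with $r^{\rm opt}\le J-1+\delta$. In particular, no deterministic polynomial-time algorithm computes $r^{\rm opt}$ for unit problems to within an additive error of $1/3$.*

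We shall make the controller play a game against coin tosses, which are supplied by falling assets. Monotonicity is an obstacle here. The controller can always pretend that an asset has fallen, and so insert tosses of its own choosing. We therefore charge one token for each move, and supply tokens only slightly faster than genuine falls consume them.

### 4.1. A game against chance

We use the following theorem of Goldwasser *et al.* (2015). *Every language in P has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier uses polynomial time and logarithmic space.*

**Lemma 3.** *Let a Boolean circuit decide membership in sets $\Gamma_b(z)\subseteq\{0,1\}^\ell$, for $z\in\{0,1\}^\ell$ and $b\in\{1,2\}$. Given the circuit, a string $z_0$, and an integer $N$ in binary, it is EXPTIME-hard to distinguish the following cases.*

(Yes) *Some set $S$ containing $z_0$ meets $\Gamma_b(z)$ for all $z\in S$ and both $b$.*

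(No) *Some $U:\{0,1\}^\ell\to[0,N]$ satisfies*
$$U(z)\ge1+\tfrac12\{U_1(z)+U_2(z)\}\quad\text{for all }z, \tag{7}$$
*where $U_b(z)$ is the maximum of $U$ over $\Gamma_b(z)$, or zero if that set is empty.*

*Proof.* Exponential padding turns a language in EXPTIME into one in P. On a padded input, the verifier uses space polynomial in the original length, and a number of steps $t^*$ which is at most exponential. Arrange that each step tosses one public coin and then reads one bit from the prover, either of which may be ignored.

Let $z$ be a verifier configuration, including its head positions and a step counter, and let $z_0$ be the initial one. Let $\Gamma_b(z)$ consist of its possible successors when the coin shows $b$. An accepting configuration has the single successor $z_0$. Rejecting, malformed, and out-of-time configurations have none. A circuit of polynomial size decides this relation.

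For an input in the language, let $S$ be the set of configurations which can occur with the honest prover.

For any other input, let $U(z)$ be the greatest expected number of tosses from $z$, up to and including one which leaves no successor. It satisfies (7) with equality. From any $z$, play stops or reaches $z_0$ within $t^*+1$ tosses. From $z_0$ it returns with probability at most $1/2$. Hence $U\le3(t^*+1)$. ∎

### 4.2. A machine built from assets

We may enlarge $N$ freely, and we take it to be a power of 2 with $N\ge4$. Put $K=N^2-1$. A *machine state* is $v=(z,m,k)$, with *mode* $m\in\mathbb Z_3$ and *token count* $k\in\{0,\dots,K\}$. There are two kinds of move:

- *spend:* $(z,m,k)\to(z',m+b,k-1)$, where $k\ge1$, $b\in\{1,2\}$, and $z'\in\Gamma_b(z)$;
- *earn:* $(z,m,k)\to(z,m,\min\{k+1,K\})$.

The *code* of $v$ is a binary word divided into groups. There is a group of two positions for each bit of $z$ and of $k$, and a group of three for $m$. Each group contains exactly one 1, which marks the value.

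Using auxiliary variables, construct 3-CNF formulae $\Theta_A$ and $\Theta_B$ of polynomial size. They involve two words $A$ and $B$ and, in the case of $\Theta_A$, one further variable $Y$. Their auxiliary variables can be chosen to satisfy them exactly under the following conditions.

- $\Theta_A$: $B$ is a code, and either $A=B$, or $Y$ is true and $A$ codes the result of an earn move from $B$.
- $\Theta_B$: $A$ is a code, and either $B=A$, or $B$ codes the result of a spend move from $A$.

We now define a constrained problem. Its *machine assets* have levels $0,1,2,3$, and all their positive levels are sites. They comprise two *locks* $L_A$ and $L_B$, a *switch* for each variable, and two further switches $P$ and $P'$ for each clause. A switch at level 2 is *blank*. A variable switch is *false* at level 1 and *true* at level 3. The switches of the words $A$ and $B$ form two *registers*.

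There are three more assets, $G_m$ for $m\in\mathbb Z_3$, also with levels $0,1,2,3$. For these, level 2 is a site, while levels 1 and 3 are ordinary with $\mu=1$.

To say that a site *requires* a property of another asset means that it is adjacent to every site of that asset which lacks the property. The edges are as follows.

(C1) No two switches in the same group of a register are both true.

(C2) For a clause $l_1\vee l_2\vee l_3$, the site $P=1$ requires $l_1$ to be true, and $P=3$ requires $P'\ne2$. The site $P'=1$ requires $l_2$ to be true, and $P'=3$ requires $l_3$ to be true.

(C3) The only compatible pairs of sites of $(L_A,L_B)$ are $(3,1)$, $(3,2)$, $(1,3)$, and $(2,3)$.

(C4) For $X\in\{A,B\}$, the sites $L_X=2$ and $L_X=3$ require that no switch of register $X$ be blank. The site $L_X=2$ also requires $P\neq2$ for every clause of $\Theta_X$.

(C5) The site $L_B=2$ requires $Y\ne3$.

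(C6) The site $G_m=2$ requires that $L_B=3$ and that the switch for mode $m$ in register $B$ be true.

Every rise from level 0, called a *revival*, has rate $N^{-4}$. The rise of $Y$ from 2 to 3 has rate $2+1/N$. All other rises are *fast*, with rate $N^8$.

The number $J$ of assets is polynomial in $\log N$ and the size of the circuit. We may therefore suppose that $N\ge J^2$. Put $T=N^6$.

**Lemma 4.** *During any period in which no asset is at level 0, one can define, from the history, a machine state $v=(z,m,k)$ with the following properties.*

(i) *It changes only when a lock rises, and then by a spend or an earn move.*

(ii) *Between two earn moves which change it, $Y$ rises from 2 to 3.*

(iii) *Neither $G_{m+1}$ nor $G_{m+2}$ is at level 2.*

*Proof.* By (C3), exactly one lock is at level 3. Call its register *current*. By (C1) and (C4), that register holds a binary word with at most one 1 in each group. We keep this word coordinatewise below the code of $v$, choosing $v$ accordingly at the start. Property (iii) then follows from (C6).

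Between successive legal configurations, no asset gains more than one level. So no switch passes directly from false to true. If the current register stays the same, we may therefore leave $v$ unchanged.

Suppose that register $X$ becomes current. Immediately beforehand, $L_X=2$ and the other lock was at level 3. By (C2) and (C4), neither register had a blank and every clause of $\Theta_X$ had a true literal. So the old current word was a code, necessarily that of $v$. Register $X$ held the code of a state permitted by $\Theta_X$, and we take this as the new $v$. This proves (i).

A change by an earn move needs $Y=3$, since otherwise $\Theta_A$ would hold with $Y$ false. Between two such changes, register $B$ becomes current, and just before that $Y\ne3$ by (C5). This proves (ii). ∎

**Lemma 5.** *In case (No), $V_T(\boldsymbol y)/T\le J-1+20/N$ for every $\boldsymbol y$.*

*Proof.* Start from any legal configuration with all levels positive, and use any policy. Let $\tau$ be the first time that an asset is at level 0, truncated at an arbitrary constant. We show that $\mathrm E\tau\le10N^3$.

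Call a configuration *quiet* if none of $G_0,G_1,G_2$ is at level 1. Divide the time before $\tau$ during which $Y$ is active into quiet time $\tau_1$ and other time $\tau_2$. During the latter, some asset falls to level 0 at rate at least 1. So $\mathrm E\tau_2\le1$. By Lemma 4(ii), the number $I$ of earn moves which change $v$ before $\tau$ satisfies
$$\mathrm EI\le1+(2+1/N)(\mathrm E\tau_1+1). \tag{8}$$

In a quiet configuration, $G_{m+1}$ and $G_{m+2}$ are at level 3. A *demand of type* $b$ is a fall of $G_{m+b}$ while the configuration is quiet and $Y$ is active. Each type arrives at rate 1 during $\tau_1$.

After a demand, the asset concerned must be lowered below level 2. The configuration cannot be quiet again until the mode has taken the value $m+b$. The intervals from each demand to the next quiet time are disjoint, and all but possibly the last are completed before $\tau$.

Consider $\Psi=k+U(z)/N$, which lies in $[0,K+1]$. A spend move never increases it, and an earn move increases it by at most 1. In a completed interval begun by a demand of type $b$ at $z$, the spend moves decrease $\Psi$ by at least
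$$w_b(z)=1+\{U(z)-U_b(z)\}/N\le2.$$
Indeed, a single spend move must lead into $\Gamma_b(z)$, while two or more decrease $\Psi$ by at least $2+\{U(z)-N\}/N$.

The sum of $w_b(z)$ over all demands is therefore at most $K+3+I$. By (7), $w_1(z)+w_2(z)\ge2+2/N$. Taking expectations and using (8),
$$(2+2/N)\,\mathrm E\tau_1\le K+7+(2+1/N)\,\mathrm E\tau_1.$$
Hence $\mathrm E\tau_1\le N(K+7)$ and $\mathrm EI\le3N(K+7)+4$.

At every time before $\tau$, at least one of $G_{m+1}$ and $G_{m+2}$ is passive at an ordinary level. So falls of these two assets occur at rate at least 1. After such a fall, the asset cannot regain level 3 until a spend move makes its suffix the mode. There are at most $K+I$ spend moves, and hence at most $K+I+4$ such falls up to time $\tau$. Thus
$$\mathrm E\tau\le K+\mathrm EI+4\le10N^3.$$

Each period with all levels positive begins at time 0 or at a revival. The expected number of such periods in $[0,T]$ is at most $1+TN^{-4}$. Their expected total length is at most $10N^3(1+TN^{-4})\le20T/N$. At all other times the reward rate is at most $J-1$. ∎

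**Lemma 6.** *In case (Yes), from every configuration some tame policy has expected reward at least $\{J-O(1/N)\}T$ on $[0,T]$. The implied constant is absolute.*

*Proof.* Whenever some $G_m$ starts at level 2 or falls to it, lower it to level 1.

In the *standard position*, $(L_A,L_B)=(1,3)$, register $B$ holds a code, and all other switches except possibly $Y$ are blank. A *transfer* into a blank register $X$, whose lock is at level 1, proceeds as follows.

1. Set the remaining variable switches of $\Theta_X$ to a satisfying assignment.
2. Choose a true literal in each clause. If it is the first, lower $P$ to 1. Otherwise move $P'$ to 1 or 3, as appropriate, and then raise $P$ to 3.
3. Raise $L_X$ to 2. Raise it to 3, and at that instant lower the other lock to 1.
4. Blank the switches $P$, then the switches $P'$, and then the variable switches outside $X$.

Every configuration visited is legal. A spend move consists of a copy into $A$ followed by a transfer into $B$. An earn move consists of a transfer into $A$ followed by a copy into $B$. Each takes $O(J)$ fast rises, provided that an earn move begins with $Y=3$.

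If $Y$ is at level 0, we leave it there throughout a transfer. It then conflicts with nothing, so earn moves are freely available.

The policy begins by lowering all machine assets to 0. It raises the clause switches to blank, and then the variable switches other than $Y$. It writes the code of $(z_0,0,K)$ in both registers and performs steps 1 and 2 for $\Theta_B$. It then raises $L_B$ to 3, performs step 4, and raises $L_A$ to 1. This reaches the standard position with $Y=0$.

Thereafter the policy applies the first applicable rule below.

(a) If some $G_{m'}$ is at level 1, raise it to level 3. If $m'\ne m$, first make a spend move to mode $m'$, keeping $z$ in $S$.

(b) If $Y=3$, or if $Y=0$ and $k<K$, make an earn move.

(c) Activate some $G_{m'}$ which is at level 0. If there is none, activate $Y$.

Declare failure if, in this second phase, some $G_{m'}$ falls while a fast rise is awaited, or if $k$ reaches 0. Barring failure, the second phase loses no asset. So each asset is revived at most once in all, and $Y$ is revived last. The expected time spent on revivals is at most $JN^4=JT/N^2$.

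The expected number of fast rises in $[0,T]$ is $O(JT)$. Their expected total duration is $O(J/N^2)$, and so is the probability of the first kind of failure.

Before $Y$ is revived, $k\ge K-3$, and at its revival $k=K$. From then on, with the time spent on fast rises deleted, $k$ is a birth-and-death process with upward rate $2+1/N$ and downward rate 2. An excursion from $K$ reaches 0 with probability at most
$$\{1+1/(2N)\}^{-(K-1)}\le e^{-N/4}.$$
So the second kind of failure has probability at most $2Te^{-N/4}$.

The expected shortfall from $JT$ is therefore at most $JT\{O(J/N^2)+2N^6e^{-N/4}\}$. Since $N\ge J^2$, this is $O(T/N)$. ∎

*Proof of Theorem 3.* Membership in EXPTIME was noted in Section 2. For hardness, apply Theorem 1 to the above problem with $\eta=1/N$. By Lemmas 5 and 6, $r^{\rm opt}\ge J-O(1/N)$ in case (Yes), and $r^{\rm opt}\le J-1+21/N$ in case (No). Take $N$ large in terms of $\delta$ and use Lemma 3.

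The last assertion follows on taking $\delta=1/10$, since $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem. ∎

**Remark 3.** By Remark 1, Theorems 2 and 3 also hold for indexable assets whose rewards are arbitrarily close to those of a unit problem. The clause switches in (C2) are in the spirit of the sliding-block gates of Hearn and Demaine (2005).

## 5. The spinning plates problem with decreasing $\phi$

The assets of Section 3 are easy to steady after one downward step but hard to steady after two. We now exclude this by assuming that every $\phi_j$ is decreasing. Equivalently, $\mu_j(x)/\lambda_j(x-1)$ is increasing in $x$. We allow any $M$ and any rewards permitted by Definition 1.

The assumption is not enough to make the index policy perform well.

**Example 1.** Let $J=2$, $M=1$, $K_1=K_2=1$, and $0<\epsilon<\frac12$. Take $R_j(0)=0$ and
$$(\lambda_1(0),\mu_1(1),R_1(1))=(\epsilon^2,1,1),\qquad(\lambda_2(0),\mu_2(1),R_2(1))=(1,\epsilon,2\epsilon).$$
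Both $\phi_j$ are decreasing. The indices are the slopes of the least concave majorant of the points $(q_j(x),f_j(x))$. So asset 1 has index 1 in both states, while asset 2 has index 2 in state 0 and $2\epsilon^2$ in state 1.

The index policy therefore activates asset 2 exactly when it is in state 0. The equilibrium probabilities satisfy $2p_{10}=\epsilon p_{11}$ and $p_{10}\le\epsilon^2$. Hence the policy earns at most $5\epsilon$, whereas $r^{\rm opt}\ge1$.

**Theorem 4.** *If every $\phi_j$ is decreasing, then a policy can be specified in polynomial time whose average reward is at least*
$$\max\{\tfrac14,\ 1-9M^{-1/3}\}\ \bar r(M).$$
*In particular, the linear program (2) approximates $r^{\rm opt}$ within a factor 4.*

In describing policies we may choose the initial state, since the process is communicating. We may also activate fewer than $M$ assets. To justify this, run such a policy on a virtual system, and activate in the real system any $M$ assets which include those it selects. Couple a real asset to its virtual copy when their states and actions agree, and let them move independently otherwise. The real asset is then never below the virtual one.

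Assign each asset a *target* link $x_j$, and abbreviate $q_j=q_j(x_j)$ and $f_j=f_j(x_j)$. We call $q_j$ its *load*. An asset with target $K_j+1$ is kept active and earns $f_j$. An asset with target 0 earns $f_j$ without attention, and we ignore such assets in the proofs below.

Any other asset starts in state $x_j$ and is activated only when below that state. Its *deficit* is $x_j$ minus its state. Put $\rho_j=q_j/(1-q_j)$. Our assumption gives
$$\mu_j(x)/\lambda_j(x-1)\le\rho_j,\qquad1\le x\le x_j, \tag{9}$$
with equality at $x=x_j$. By (1), each asset earns at least $f_j$ times the probability that it is on its target link.

The first policy uses preemptive last-come-first-served service, whose reversibility is classical in queueing theory (see Kelly (1979)).

**Lemma 7.** *A group of assets with total load $Q\le\frac23$ can be served, one asset at a time, so that each member earns at least $\frac34f_j$.*

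*Proof.* Keep a stack of asset names, initially empty. Push $j$ when asset $j$ moves down. Activate the asset named on top, and pop the stack when it moves up.

The stack is a word in which adjacent letters differ. Its transition graph is a finite tree, so it is a reversible Markov chain. The equilibrium weight of a word is a product over its letters. The $k$th occurrence of $j$ contributes $\mu_j(x_j-k+1)/\lambda_j(x_j-k)$. By (9), this is at most $\rho_j$, with equality for $k=1$.

Give every letter $i$ the weight $\rho_i$. Let $S_j$ be the total weight of all words, including the empty one, which have distinct adjacent letters and do not begin with $j$. Then $(S_j)$ is the minimal nonnegative solution of
$$S_j=1+\sum_{i\ne j}\rho_iS_i.$$
One solution is $(1-q_j)/(1-Q)$, so $\rho_jS_j\le q_j/(1-Q)$.

Let $Z_j$ be the total equilibrium weight of the stacks which omit $j$. Splitting a stack at its first $j$ shows that all stacks have total weight at most $Z_j(1+\rho_jS_j)$. Asset $j$ is on target if it is absent from the stack or occurs only at the top. These stacks have weight $Z_j(1+\rho_j)$. So it is on target with probability at least
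$$\frac{1-Q}{(1-q_j)(1-Q+q_j)}\ge\frac{1-Q}{(1-Q/2)^2}\ge\frac34.\qquad∎$$

The second policy serves the assets in a fixed order, like the ID policy of Hong *et al.* (2024) and Zhang *et al.* (2025). Flow balance takes the place of their mixing estimates.

**Lemma 8.** *Suppose that $\sum_jq_j\le M-2\Delta$, where $\Delta>0$. Number the permanently active assets first. Among these assets and those with positive deficit, activate the first $M$, or all if there are fewer. Then each asset with $q_j<1$ is off target with probability at most*
$$\frac1{1-q_j}\exp\Big(\frac{3M}\Delta-\frac{\Delta^2}{2M}\Big).$$

*Proof.* Let $A_j$ indicate that $j$ is active, and let $D_j$ be its deficit. Drive each asset by its own Poisson clocks, one for each of its transitions.

Define $Y_j\in\{0,1\}$, initially 0, as follows. It is set to 1 whenever the clock for $x_j\to x_j-1$ rings, and to 0 whenever the clock for $x_j-1\to x_j$ rings. Then $Y_j=1$ implies $D_j\ge1$. For permanently active assets put $Y_j=1$.

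Work in the limiting distribution. The $Y_j$ are independent with means $q_j$, and $Y_j$ is independent of $(A_i)_{i<j}$. Put $p_j=\mathrm P(\sum_{i<j}A_i=M)$.

Fix $j$ with $q_j<1$, and call it *blocked* if it is passive with $D_j\ge1$. Blocking has probability at most $p_j$. Flow balance and (9) give
$$\mathrm P(A_j=1,\,D_j\ge2)\le\rho_jp_j.$$
The asset is off target exactly when it is blocked or is active with $D_j\ge2$. So the probability $o_j$ of being off target satisfies
$$o_j\le(1+\rho_j)p_j=p_j/(1-q_j). \tag{10}$$

We bound $\mathrm P(A_j=1,Y_j=0)$ in two ways. First, (1) gives $\mathrm P(D_j=0)=(1-q_j)(1-o_j)$. Hence
$$\mathrm P(A_j=1,Y_j=0)\le\mathrm P(D_j\ge1)-q_j=(1-q_j)o_j\le p_j.$$

Second, consider the set $\{D_j\ge1,Y_j=0\}$. It is entered, at rate $\lambda_j(x_j-1)$, only from states in which $Y_j=1$ and $j$ is off target. It is left at least at that rate when $A_j=1$ and $D_j=1$. Therefore
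$$\mathrm P(A_j=1,D_j=1,Y_j=0)\le\mathrm P(Y_j=1,\ j\text{ blocked})+\mathrm P(Y_j=1,A_j=1,D_j\ge2).$$
The first term on the right is at most $q_jp_j$, by independence. Adding $\mathrm P(Y_j=0,A_j=1,D_j\ge2)$ to both sides gives
$$\mathrm P(A_j=1,Y_j=0)\le(q_j+\rho_j)p_j.$$

Use the first bound if $q_j>\frac12$ and the second otherwise. In both cases $\mathrm E(A_j-Y_j)^+\le3q_jp_j$, and this is trivially true for permanently active assets. The inequalities of Bernstein and Markov now give
$$p_j\le\mathrm P\Big(\sum_iY_i\ge M-\Delta\Big)+\frac1\Delta\sum_{i<j}\mathrm E(A_i-Y_i)^+\le e^{-\Delta^2/(2M)}+\frac3\Delta\sum_{i<j}q_ip_i.$$
By induction,
$$p_j\le e^{-\Delta^2/(2M)}\prod_{i<j}(1+3q_i/\Delta)\le\exp\Big(\frac{3M}\Delta-\frac{\Delta^2}{2M}\Big).$$
The result follows from (10). ∎

*Proof of Theorem 4.* In a basic optimal solution of (2), all but at most one of the $p_j$ are point masses. Use their supports as targets, and give the exceptional asset, if there is one, the target $K_j+1$. Then $\sum_jf_j\ge\bar r(m)$, and the unexceptional assets have total load at most $m$.

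For the first bound take $m=M$. Start with the unexceptional assets in separate groups. Merge two groups whenever their combined load is at most $\frac23$. If $k\ge2$ groups remain, their total load exceeds $k/3$, so $k\le3M-1$. With the exceptional asset in a group of its own, there are at most $3M$ groups.

Serve the $M$ groups with the largest sums of $f_j$, or all groups if there are fewer. Keep singletons permanently active, and use Lemma 7 for the others. The reward is at least $\frac34\cdot\frac13\,\bar r(M)$.

For the second bound put $\epsilon=M^{-1/3}$. We may assume that $\epsilon<\frac19$. Take $m=(1-8\epsilon)M$. Mixing an optimal solution for budget $M$ with link 0 shows that $\bar r(m)\ge(1-8\epsilon)\bar r(M)$. The total load of all assets is at most $m+1\le(1-7\epsilon)M$.

Change the target of each asset with $q_j>1-\epsilon$ to $K_j+1$. No $f_j$ decreases, and the total load is now at most
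$$(1-7\epsilon)M/(1-\epsilon)\le(1-6\epsilon)M.$$
Apply Lemma 8 with $\Delta=3\epsilon M$. Each asset is off target with probability at most $\epsilon^{-1}e^{-7/(2\epsilon)}\le\epsilon$. The reward is at least $(1-\epsilon)(1-8\epsilon)\bar r(M)\ge(1-9\epsilon)\bar r(M)$. ∎

**Remark 4.** We do not claim that the constant $\frac14$ or the exponent $\frac13$ is best possible. We also leave open whether Theorem 2 extends to $M\ge2$, and how hard it is to compute $r^{\rm opt}$ exactly when every $\phi_j$ is decreasing.
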